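\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\sgn}{sgn}

\title{A Simpler Proof of Dynamic Programming with Path-Dependent Influence of Controls in Brownian and Split Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

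\begin{abstract}
We give simpler, self-contained proofs of the two main results of \citet{saporito} on control problems whose dynamics and running cost depend on the past of the control. The Dynamic Programming Principle is proved at deterministic times, for dynamics that are Lipschitz in the state and for merely measurable costs. We assume that the control constraint is measurable (for instance, closed) and that the filtration splits into its past and an independent future, as the Brownian filtration does. An example shows that the principle can fail in an arbitrary filtration. The proof writes each adapted process after time $u$ as a fixed function of the future noise and of a sequence of numbers known at time $u$. It needs no flow property, regular conditional probabilities or martingale problems. The Verification Theorem is derived in any filtration from the classical It\^o formula, for smooth, suitably integrable solutions that do not depend on the current value of the control.
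\end{abstract}

\section{Introduction}

In many control problems an action keeps affecting the system after it has been taken. A basic example is the delayed equation
\begin{equation}\label{eq:delay}
dx_s=(\alpha_s-\alpha_{s-\delta})\,ds+\sigma\,dw_s .
\end{equation}
\citet{saporito} studied the general form of this situation,
\[
dx_s=b(X_s,A_s)\,ds+\sigma(X_s,A_s)\,dw_s,\qquad
J=\bE\Big[g(X_T)+\int_t^T f(X_s,A_s)\,ds\Big],
\]
where $X_s$ and $A_s$ are the paths of the state $x$ and of the control $\alpha$ up to time $s$. His main results are a Dynamic Programming Principle (DPP, his Theorem 2.2) and a Verification Theorem for a path-dependent Hamilton--Jacobi--Bellman (HJB) equation (his Theorem 2.4). We prove both here. Our main contribution is the proof of the DPP.

A proof of the DPP has to condition on the past at an intermediate time $u$, and it has to paste nearly optimal continuations together measurably. \citet{saporito}, following \citet{pham}, only outlines these steps. The pasting is referred to \citet{sonertouzi}. The conditioning identity does not hold as written, because the control is correlated with the past; see Remark~\ref{rmk:steps}.

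Complete treatments are much longer. \citet{ctt} devote a paper to the conditioning step, which had been sketched by \citet{fs}. They use regular conditional probabilities and uniqueness in law. For measurable data, \citet{ekt1,ekt2} replace controls by laws on an enlarged canonical space and describe these laws by a martingale problem. They check that the laws form an analytic set that is stable under conditioning and concatenation, and then apply an analytic selection theorem; see also \citet{dpt}. These works allow $u$ to be a stopping time, which neither \citet{saporito} nor we do. Covering arguments, as in \citet{bt}, avoid selection, but they need a semicontinuity that is not available here.

Our proof stays on the given probability space. By martingale convergence, every adapted process on $[u,T]$ is a fixed function of the future noise and of an $\cF_u$-measurable point of $\bR^{\bN}$, which we call its \emph{code}. Conditioning then means freezing the code, which is Fubini's theorem. Pasting means choosing another code, and adaptedness is automatic. We code the state together with the control, so we never study how the solution depends on its initial condition or on the control. What remains is a static selection problem, and we solve it in one paragraph by a classical argument. The closest earlier ideas are the freezing of the past noise in \citet{fs} and the selection within a space of controls in \citet{sonertouzi}.

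\citet{saporito} leaves his measurability and integrability conditions unspecified, so we state ours. We ask that the data be measurable and that admissible controls have integrable cost, and we add no continuity. Three further hypotheses appear, and in each case an example shows that the hypothesis cannot simply be dropped.
\begin{itemize}
\item For the DPP, the filtration must split at time $u$. This covers the Brownian filtration, which \citet{saporito} offers as an option. He also allows an arbitrary filtration, but in that generality the statement is false (Section~\ref{sec:counter}).
\item For the DPP, the paths that satisfy the control constraint must form a measurable set. This holds whenever the control set is closed (Remark~\ref{rmk:M}).
\item For verification, the solution must not depend on the current value of the control. The original proof uses this property, although the original statement omits it (Remark~\ref{rmk:pred}).
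\end{itemize}

The rest of this introduction fixes notation. Section~\ref{sec:dpp} proves the DPP, Theorem~\ref{thm:dpp}. Section~\ref{sec:hjb} proves the Verification Theorem, Theorem~\ref{thm:ver}, and does not rely on the DPP.

\subsection{A Short Review of Functional Derivatives and Two Classical Facts}

Fix $T>0$. Let $\Lambda_t$ be the set of c\`adl\`ag paths $h=(Y_t,Z_t):[0,t]\to\bR^n\times\bR^k$, and let $\Lambda=\bigcup_{t\le T}\Lambda_t$. We call $h$ a \emph{history}. A capital letter is a path and the matching lower-case letter is its value, so $y_s=Y_t(s)$. Path spaces carry the $\sigma$-field generated by the coordinates. Every functional $F$ on $\Lambda$ is assumed measurable, meaning that $(s,Y_T,Z_T)\mapsto F(Y_s,Z_s)$ is jointly measurable.

Write $Y_t[y]$ for the path $Y_t$ with its last value replaced by $y$. Write $h_{\to s}$ for the extension of $h\in\Lambda_t$ to $[0,s]$ that is constant on $[t,s]$. The derivatives of \citet{dupire} are
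\[
\Delta_tF(h)=\lim_{s\downarrow t}\frac{F(h_{\to s})-F(h)}{s-t},\qquad
\Delta_xF(h)=\nabla_yF(Y_t[y],Z_t)\big|_{y=y_t},\qquad
\Delta_{xx}=\Delta_x\Delta_x .
\]
The distance between $h\in\Lambda_t$ and $h'\in\Lambda_s$, for $t\le s$, is $\|h_{\to s}-h'\|_\infty+s-t$. We write $F\in\bC^{1,2}$ if $F$, $\Delta_tF$, $\Delta_xF$ and $\Delta_{xx}F$ are continuous for this distance and bounded on every uniformly bounded set of paths. We call $F$ \emph{predictable} in the control if $F(Y_t,Z_t[a])$ does not depend on $a$.

Besides Fubini's theorem, martingale convergence and the classical It\^o formula, the proofs use two textbook facts.
\begin{itemize}
\item[(I)] Let $\varphi^m$ and $\varphi$ be progressively measurable with square-integrable paths. If $\int|\varphi^m_r-\varphi_r|^2dr\to0$ a.s., then $\int\varphi^m dw\to\int\varphi\,dw$ uniformly in probability \citep[Proposition 3.2.26]{ks}.
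\item[(II)] A nonempty Borel subset of a Polish space is the range of a continuous map defined on $\bN^{\bN}$ \citep[Theorem 13.7]{kechris}.
\end{itemize}

\section{Main results}

\subsection{Dynamic Programming with Path-Dependent Controls}\label{sec:dpp}

Let $(\Omega,\cF,(\cF_s)_{s\le T},\bP)$ satisfy the usual conditions, and let $w$ be a $d$-dimensional $(\cF_s)$-Brownian motion. Fix a nonempty set $\cA\subset\bR^k$. Let $\bA$ be the set of adapted, c\`adl\`ag, $\cA$-valued processes in $L^2(\Omega\times[0,T])$. The costs $f$ and $g$ are measurable and real-valued. The coefficients $b$ and $\sigma$ are measurable. As in \citet{saporito}, they are Lipschitz and of linear growth in the state path for the supremum norm, uniformly in the control path.

For $h=(Y_t,Z_t)\in\Lambda_t$ and a path $\xi$ on $[t,T]$, let $h\otimes\xi$ equal $h$ on $[0,t)$ and $\xi$ on $[t,T]$. We allow $h$ to be random and $\cF_t$-measurable. A \emph{trajectory from $h$} is an adapted c\`adl\`ag process $\xi=(x,\alpha)$ on $[t,T]$ such that $\alpha$ is $\cA$-valued and, with $(X,A)=h\otimes\xi$,
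\begin{equation}\label{eq:sde}
x_s=y_t+\int_t^s b(X_r,A_r)\,dr+\int_t^s\sigma(X_r,A_r)\,dw_r,\qquad s\in[t,T].
\end{equation}
Its \emph{cost} and its \emph{size} are
\[
C(h,\xi)=g(X_T)+\int_t^Tf(X_s,A_s)\,ds,\qquad
N(h,\xi)=|g(X_T)|+\int_t^T\big(|f(X_s,A_s)|+|\alpha_s|^2\big)ds .
\]
The trajectory is \emph{admissible} if $\bE N(h,\xi)<\infty$.

For deterministic $h$, each $\alpha\in\bA$ determines exactly one trajectory $\xi$. Let $\bA(h)$ be the set of controls for which it is admissible; thus $\bA(h)=\bA$ when all costs are absolutely integrable. With $\inf\emptyset=+\infty$, put
\[
J(Y_t,Z_t\otimes\alpha)=\bE\,C(h,\xi),\qquad V(h)=\inf_{\alpha\in\bA(h)}J(Y_t,Z_t\otimes\alpha).
\]
Our $(X_s,A_s)$ is the pair written $(X_s^{Y_t,Z_t\otimes\alpha},(Z_t\otimes\alpha)_s)$ in \citet{saporito}. The two hypotheses for the DPP are as follows.
\begin{itemize}
\item[(M)] The $\cA$-valued paths form a measurable subset of the c\`adl\`ag paths $[0,T]\to\bR^k$.
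\item[(S)] The filtration \emph{splits at $u$}. That is, there is a filtration $(\cG_r)_{r\in[u,T]}$ of countably generated $\sigma$-fields such that $\cG_T$ is independent of $\cF_u$, each $w_r-w_u$ is $\cG_r$-measurable, and $\cF_r=\cF_u\vee\cG_r$.
\end{itemize}
The augmented Brownian filtration splits at every $u$, with $\cG_r=\sigma(w_s-w_u:u\le s\le r)$. It still splits if one adds independent initial information or an independent L\'evy process.

\begin{theorem}[Dynamic Programming Principle]\label{thm:dpp}
Let $h\in\Lambda_t$ and $u\in[t,T]$, and assume \textup{(M)} and \textup{(S)}. For every $\alpha\in\bA(h)$, the variable $V(X_u,A_u)$ is $\cF_u$-measurable and has an integrable positive part. Moreover,
\begin{equation}\label{eq:dpp}
V(h)=\inf_{\alpha\in\bA(h)}\bE\Big[V(X_u,A_u)+\int_t^uf(X_s,A_s)\,ds\Big].
\end{equation}
\end{theorem}

For $u=T$ this is the definition of $V$, so let $u<T$. Let $Q$ consist of $u$, $T$ and the rationals between them, and identify a c\`adl\`ag path on $[u,T]$ with its restriction to $Q$. These restrictions form a Borel subset of $(\bR^{n+k})^Q$. Indeed, they are the bounded functions that are right-continuous along $Q$ and whose coordinates upcross each rational interval finitely often. By (M), those with an $\cA$-valued control part form a Borel set $D$. In the same way, $\Lambda_u$ is a Borel subset of a countable product of lines.

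Since $\cG_T$ is independent of $\cF_u$, Fubini's theorem takes the following form. Let $\Phi(p)$ be random variables that are jointly measurable for the Borel sets in $p$ and for $\cG_T$ in $\omega$. Let $\pi$ be $\cF_u$-measurable. If $\Phi\ge0$, or if $\Phi(\pi)$ is integrable, then
\begin{equation}\label{eq:fubini}
\bE\,\Phi(\pi)=\bE\,\phi(\pi),\qquad\text{where }\phi(p)=\bE\,\Phi(p)\text{ is Borel in }p .
\end{equation}

We now define the codes. For each $r\in Q$, choose finite partitions $\cP_{r,1},\cP_{r,2},\dots$ of $\Omega$, each refining the previous one, that together generate $\cG_r$. A \emph{code} $\theta$ attaches a vector $\theta_{r,m,\Gamma}\in\bR^{n+k}$ to each cell $\Gamma$ of each $\cP_{r,m}$. The space $\Theta$ of codes is thus a copy of $\bR^{\bN}$. Put
\[
\xi^\theta_r=\lim_{m\to\infty}\sum_{\Gamma\in\cP_{r,m}}\theta_{r,m,\Gamma}\,1_\Gamma,\qquad r\in Q,
\]
with the value $0$ where there is no finite limit. This is jointly measurable for the Borel sets of $\Theta$ and $\cG_r$. A \emph{random code} $\vt$ and a \emph{random history} $\eta$ are $\cF_u$-measurable variables in $\Theta$ and $\Lambda_u$, respectively. Clearly $\xi^\vt$ is adapted. The converse also holds.

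\begin{lemma}[Coding]\label{lem:code}
Every adapted process $(\xi_r)_{r\in Q}$ equals $\xi^\vt$ a.s.\ for some random code $\vt$.
\end{lemma}

\begin{proof}
By (S), the $\sigma$-fields $\cF_u\vee\sigma(\cP_{r,m})$ increase to $\cF_r$. Martingale convergence, applied to each coordinate, gives
\[
\tan\bE\big[\arctan\xi_r\,\big|\,\cF_u\vee\sigma(\cP_{r,m})\big]\longrightarrow\xi_r\quad\text{a.s.}
\]
On each cell $\Gamma\in\cP_{r,m}$, the left-hand side coincides with an $\cF_u$-measurable variable $\vt_{r,m,\Gamma}$.
\end{proof}

The next lemma says that the state equation can be checked one code at a time. As in \citet{sy}, we handle the parameter in the It\^o integral through step integrands.

\begin{lemma}[Freezing]\label{lem:freeze}
The set $B=\{(h,\theta)\in\Lambda_u\times\Theta:\xi^\theta\text{ is a trajectory from }h\}$ is Borel. For a random history $\eta$ and a random code $\vt$, the process $\xi^\vt$ is a trajectory from $\eta$ if and only if $(\eta,\vt)\in B$ a.s.
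\end{lemma}

\begin{proof}
By \eqref{eq:fubini}, the set $\Theta_0=\{\theta:\bP(\xi^\theta\in D)=1\}$ is Borel, and $\xi^\vt\in D$ a.s.\ if and only if $\vt\in\Theta_0$ a.s. We may therefore assume both. Then $\xi^\vt$ is an adapted c\`adl\`ag process, and only \eqref{eq:sde} remains to be tested.

On $\{\xi^\theta\in D\}$, write $\xi^\theta=(x,\alpha)$, and let $b_r$ and $\sigma_r$ be the coefficients along $h\otimes\xi^\theta$. They are bounded functions of $r$. Cut $[u,T]$ into $m$ equal intervals. Let $\sigma^m$ be $0$ on the first interval and, on each later one, the mean of $\sigma$ over the preceding interval. The maps $\sigma\mapsto\sigma^m$ are linear contractions of $L^2[u,T]$ that tend to the identity on continuous functions. Hence $\sigma^m\to\sigma$ in $L^2[u,T]$ along every path. Put
\[
R_m(h,\theta)=1\wedge\sup_{s\in Q}\Big|x_s-y_u-\int_u^sb_r\,dr-\int_u^s\sigma^m_r\,dw_r\Big|,
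\]
and $R_m(h,\theta)=1$ on $\{\xi^\theta\notin D\}$. The last integral is a finite sum over increments of $w$ after $u$, so $R_m$ has the joint measurability required in \eqref{eq:fubini}.

By (I), $R_m(\eta,\vt)$ converges in probability to the same expression with $\sigma$ in place of $\sigma^m$. So $\lim_m\bE R_m(\eta,\vt)$ exists, and it vanishes exactly when $\xi^\vt$ is a trajectory from $\eta$. Taking $\eta$ and $\vt$ constant, we obtain a Borel function $\rho(h,\theta)=\lim_m\bE R_m(h,\theta)\ge0$ on $\Lambda_u\times\Theta_0$ whose zero set is $B$. In general, \eqref{eq:fubini} and bounded convergence give $\lim_m\bE R_m(\eta,\vt)=\bE\rho(\eta,\vt)$, which proves the equivalence.
\end{proof}

The last lemma is classical, and we prove it to keep the argument complete. The proof combines the selection rule of \citet{vn} with the measurable envelopes of Szpilrajn-Marczewski; see \citet[Sections 18 and 29]{kechris}.

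\begin{lemma}[Selection]\label{lem:select}
Let $c:\Lambda_u\times\Theta\to(-\infty,\infty]$ be Borel, let $\eta$ be a random history, and let $\zeta$ be real and $\cF_u$-measurable. Then $G=\{\inf_\theta c(\eta,\theta)<\zeta\}$ belongs to $\cF_u$, and some random code $\vt$ satisfies $c(\eta,\vt)<\zeta$ a.s.\ on $G$.
\end{lemma}

\begin{proof}
We may assume that $\{((h,q),\theta):c(h,\theta)<q\}$ is nonempty. By (II), it is the range of a continuous map $\nu\mapsto(\psi(\nu),\chi(\nu))$ on $\bN^{\bN}$. For a finite word $e$ of integers, put
\[
S_e=\{\psi(\nu):\nu\text{ begins with }e\},\qquad G_e=\{(\eta,\zeta)\in S_e\}.
\]
Then $G_\emptyset=G$ and $G_e=\bigcup_jG_{ej}$. Among the sets of $\cF_u$ lying between $G_e$ and $\{(\eta,\zeta)\in\overline{S_e}\}$, choose one of least probability, $G_e^*$, by intersecting a minimizing sequence. By minimality, each set $G_e^*\setminus\bigcup_jG_{ej}^*$ is null. Remove these countably many null sets from $G_\emptyset^*$, and call the result $G'$.

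For $\omega\in G'$, we can define $\nu_1,\nu_2,\dots$ in turn, taking $\nu_i$ to be the least integer with $\omega\in G^*_{\nu_1\cdots\nu_i}$. The sequence $\nu$ is $\cF_u$-measurable. The closures of the sets $S_{\nu_1\cdots\nu_i}$ all contain $(\eta,\zeta)$, and they shrink to $\psi(\nu)$ by continuity. Thus $(\eta,\zeta)=\psi(\nu)$, and $\vt=\chi(\nu)$ satisfies $c(\eta,\vt)<\zeta$ on $G'$. Put $\vt=0$ elsewhere. Finally, $G'\subset G\subset G^*_\emptyset$, so $G$ differs from $G'$ by a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dpp}]
For $(h',\theta)\in\Lambda_u\times\Theta$, let $\ell(h',\theta)=\bE N(h',\xi^\theta)$ on $B$ and $\ell=\infty$ off $B$. Let $c(h',\theta)=\bE\,C(h',\xi^\theta)$ where $\ell<\infty$, and $c=\infty$ elsewhere. Both functions are Borel, and $|c|\le\ell$. By Lemmas~\ref{lem:code} and~\ref{lem:freeze} and by \eqref{eq:fubini}, every admissible trajectory $\xi$ from a random history $\eta$ has a random code $\vt$ such that $c(\eta,\vt)$ is integrable and
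\begin{equation}\label{eq:key}
\bE\,C(\eta,\xi)=\bE\,c(\eta,\vt).
\end{equation}

\emph{Step 1: the value at time $u$.} For $h'\in\Lambda_u$, we have
\begin{equation}\label{eq:static}
V(h')=\inf_{\theta\in\Theta}c(h',\theta).
\end{equation}
Indeed, each finite $c(h',\theta)$ is the expected cost of an admissible trajectory, which gives ``$\le$''. Equation \eqref{eq:key} with $\eta=h'$ gives ``$\ge$''. Lemma~\ref{lem:select} with constant $\zeta$ now shows that $V(\eta)$ is $\cF_u$-measurable for every random history $\eta$.

\emph{Step 2: the lower bound.} Fix $\alpha\in\bA(h)$, with trajectory $\xi$. Put $\eta=(X_u,A_u)$ and $F=\bE\int_t^uf(X_s,A_s)\,ds$. On $[u,T]$, the process $\xi$ is an admissible trajectory from $\eta$. Let $\vt$ be its code. By \eqref{eq:static}, $V(\eta)\le c(\eta,\vt)$. Hence $V(\eta)^+$ is integrable and
\[
J(Y_t,Z_t\otimes\alpha)=F+\bE\,c(\eta,\vt)\ge F+\bE\,V(\eta).
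\]

\emph{Step 3: the upper bound.} Keep the same $\alpha$. For $j\ge1$, the variable $\zeta_j=\max(V(\eta),-j)+1/j$ is integrable and a.s.\ exceeds $V(\eta)$. Lemma~\ref{lem:select} gives a random code $\vt'$ with $c(\eta,\vt')<\zeta_j$ a.s. In particular $\ell(\eta,\vt')<\infty$ a.s., so $\xi^{\vt'}$ is a trajectory from $\eta$ by Lemma~\ref{lem:freeze}.

Follow $\xi$, but switch to $\xi^{\vt'}$ at time $u$ on the event $E_L=\{\ell(\eta,\vt')\le L\}$. Since $E_L\in\cF_u$, the resulting process satisfies \eqref{eq:sde} and is a trajectory from $h$. By \eqref{eq:fubini}, its expected size is at most $\bE N(h,\xi)+L$, so it is admissible. Computing its expected cost by \eqref{eq:fubini}, we find
\[
V(h)\le F+\bE\big[1_{E_L}\,\zeta_j+1_{\Omega\setminus E_L}\,C(\eta,\xi)\big].
\]
Let $L\to\infty$ by dominated convergence, and then $j\to\infty$ by monotone convergence. This gives $V(h)\le F+\bE\,V(\eta)$.

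Thus $V(h)\le F+\bE\,V(\eta)\le J(Y_t,Z_t\otimes\alpha)$ for every $\alpha\in\bA(h)$. Taking the infimum over $\alpha$ proves \eqref{eq:dpp}.
\end{proof}

In the next two remarks, take $n=k=d=1$, $t=0<u<T$, $x=w$, $g=0$ and the Brownian filtration. Let $f(Y_s,Z_s)=1_{\{s\ge u\}}\varphi(y_u,z_u)$, with $\varphi$ bounded and Borel.

\begin{remark}[Freezing and Selection Are Needed]\label{rmk:steps}
Equation (7) of \citet{saporito} reads $J(Y_t,\alpha)=\bE[J(X_u,\alpha)+\int_t^uf\,ds]$. For $\varphi(y,a)=1_{\{y\ne a\}}$ and $\alpha_s=w_{s\wedge u}$, its two sides are $0$ and $T-u$. The control must be frozen together with the state, as in \eqref{eq:key}. Also, \eqref{eq:dpp} here says that $\inf_\alpha\bE\varphi(w_u,\alpha_u)=\bE\inf_{a\in\cA}\varphi(w_u,a)$. So the DPP for measurable data itself contains a selection theorem.
\end{remark}

\begin{remark}[The Control Set]\label{rmk:M}
If $\cA$ is closed, the constraint can be checked at countably many times, so (M) holds. Some condition is needed. For $\varphi(y,a)=1_{\{y\ne a\}}$ we get $V(X_u,A_u)=(T-u)1_{\{w_u\notin\cA\}}$, which need not be measurable if $\cA$ is arbitrary. For open $\cA$, the proof applies unchanged if the left limits of the controls are also required to lie in $\cA$, because the corresponding set $D$ is Borel.
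\end{remark}

\begin{remark}[Other Filtrations]\label{rmk:other}
Under (M), formula \eqref{eq:dpp} also holds in any filtration whose value functional equals that of the Brownian filtration. Here an expectation is read as $+\infty$ if the positive part is not integrable. To see this, let $\cG_r$ be generated by the increments of $w$. Then \eqref{eq:static} holds by the Brownian case, and Step 3 gives ``$\le$'' because it does not use Lemma~\ref{lem:code}. The Brownian DPP gives ``$\ge$'', because adding controls can only lower the infimum.
\end{remark}

\subsubsection{A Filtration in Which the Principle Fails}\label{sec:counter}

We show that (S) cannot be dropped, even for bounded costs and compact $\cA$. The example adapts the equation of \citet{tsirelson}, in the discrete form studied by \citet{yor}.

Take $n=k=d=1$, $t=0$, $u=1$, $T=2$, $y_0=0$, $b=g=0$, $\sigma=1$ and $\cA=[-1,1]$. Put $s_j=1+2^{-j}$ and $\sgn0=1$. Call a path $(x,\alpha)$ \emph{good} if
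\[
\sgn\alpha_{s_j}=\sgn(x_{s_j}-x_{s_{j+1}})\,\sgn\alpha_{s_{j+1}}\qquad\text{for all }j\ge1 .
\]
This is decided by time $3/2$. Let $f(X_s,A_s)=2$ if $s\ge3/2$, $x_1>0$ and the path is not good, and let $f=0$ otherwise. For trajectories that start at time $0$ or $1$, the middle sign above is $\eps_j=\sgn(w_{s_j}-w_{s_{j+1}})$.

Let $\kappa_1$ be a fair sign independent of $w$, and put $\kappa_{j+1}=\eps_j\kappa_j$. Define a c\`adl\`ag process $\beta$ by
\[
\beta_s=0\ \text{ on }[0,1],\qquad \beta_s=2^{-j}\kappa_j1_{\{w_1>0\}}\ \text{ on }[s_j,s_{j-1}),\ j\ge1,\qquad\beta_2=\beta_{2-}.
\]
Let $(\cF_s)$ be the usual augmentation of the filtration of $(w,\beta)$. For $s\in[s_j,s_{j-1})$, the past of $\beta$ is a function of $W_s$ and $\kappa_j$, and $\kappa_j$ is independent of $w$. So $w$ is an $(\cF_s)$-Brownian motion. The control $\beta$ has zero cost, and hence the left-hand side of \eqref{eq:dpp} is $0$.

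Now let $\alpha\in\bA$. On $G=\{w_1\le0\}$ the process $\beta$ vanishes, so $(\cF_s)$ agrees there with the augmented Brownian filtration. Hence $\sgn\alpha_{s_j}=a_j$ a.s.\ on $G$, for some sign $a_j$ that is a function of $W_{s_j}$. Put $\pi_j=\eps_1\cdots\eps_{j-1}a_j$.

Let $\zeta$ be a bounded function of $W_1$ and of the increments of $w$ after $s_i$, where $i\ge1$. For $j>i$ we have $\bE[\zeta\pi_j]=0$, because $\eps_i$ is a fair sign independent of the other factors. Such variables $\zeta$ are dense in $L^2(\sigma(w))$. Therefore $\bE[1_Ga_1\pi_j]\to0$, which means that $\bP(G\cap\{a_1\ne\pi_j\})\to1/4$. On that event the path is a.s.\ not good.

So every control fails to be good with probability at least $1/4$. It follows that $V(Y_1,Z_1)=p\,1_{\{y_1>0\}}$ for a constant $p\ge1/4$, and the right-hand side of \eqref{eq:dpp} is at least $1/8$.

\subsection{Verification for the Path-Dependent Hamilton--Jacobi--Bellman Equation}\label{sec:hjb}

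Neither (M) nor (S) is assumed in this section. For $U\in\bC^{1,2}$, $h=(Y_t,Z_t)$ and $a\in\cA$, write $h^a=(Y_t,Z_t[a])$ and
\[
\cL U(h;a)=\Delta_tU(h^a)+b(h^a)\cdot\Delta_xU(h)+\tfrac12\,\sigma\sigma^{\top}(h^a):\Delta_{xx}U(h)+f(h^a),
\]
where the colon denotes the trace of the product. The HJB equation of \citet{saporito} is
\begin{equation}\label{eq:hjb}
\inf_{a\in\cA}\cL U(h;a)=0\quad(t<T),\qquad U(Y_T,Z_T)=g(Y_T).
\end{equation}

The original proof needs a functional It\^o formula with an additional c\`adl\`ag argument. \citet[Theorem 4.1]{cf} prove such a formula, and we borrow their device of a step approximation that looks one step ahead. They discretize both paths along stopping times that capture the large jumps of the second path. We use a deterministic grid and keep the control as it is.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $U\in\bC^{1,2}$ be predictable in the control and solve \eqref{eq:hjb}. Let $h=(Y_t,Z_t)$ and $\alpha\in\bA(h)$. Assume one of the following:
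\begin{itemize}
\item[\textup{(a)}] $M_s=\int_t^s\Delta_xU(X_r,A_r)\cdot\sigma(X_r,A_r)\,dw_r$ is a martingale;
\item[\textup{(b)}] the variables $U(X_\tau,A_\tau)$, for stopping times $\tau\in[t,T]$, are uniformly integrable.
\end{itemize}
Then $U(h)\le J(Y_t,Z_t\otimes\alpha)$. Equality holds if and only if $\alpha_s$ minimizes $\cL U(X_s,A_s;\cdot)$ over $\cA$ for $ds\otimes\bP$-almost every $(s,\omega)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a constant state.} Let $(Y,Z)$ be any c\`adl\`ag path with $Y$ constant on $[p,q]$. We claim that
\begin{equation}\label{eq:time}
U(Y_q,Z_q)-U(Y_p,Z_p)=\int_p^q\Delta_tU(Y_r,Z_r)\,dr .
\end{equation}
If $Z$ is constant on $[p,q)$, predictability lets us take it constant on $[p,q]$. Then \eqref{eq:time} holds because a continuous function with a bounded continuous right derivative is the integral of that derivative. Addition gives \eqref{eq:time} when $Z$ is a step function on $[p,q]$. Every c\`adl\`ag function is a uniform limit of step functions, so bounded convergence gives the general case.

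\emph{Step 2: a moving state.} Fix $s\in(t,T]$ and a uniform grid $t=r_0<\dots<r_m=s$. Let $X^m$ equal $X$ on $[0,t)$ and at $s$, and equal $x_{r_{j+1}}$ on $[r_j,r_{j+1})$. The function
\[
\phi_j(y)=U(X^m_{r_j}[y],A_{r_j})
\]
is $C^2$ and $\cF_{r_j}$-measurable. The classical It\^o formula therefore applies to it on $[r_j,r_{j+1}]$. (This is clear for a random function with countably many values. The general case follows from (I), since $C^2(\bR^n)$ is separable for locally uniform convergence of functions and derivatives.) Together with \eqref{eq:time}, this gives
\begin{align*}
\phi_j(x_{r_{j+1}})-\phi_j(x_{r_j})&=\int_{r_j}^{r_{j+1}}\nabla\phi_j(x_r)\cdot dx_r+\frac12\int_{r_j}^{r_{j+1}}\nabla^2\phi_j(x_r):d\langle x\rangle_r,\\
\phi_{j+1}(x_{r_{j+1}})-\phi_j(x_{r_{j+1}})&=\int_{r_j}^{r_{j+1}}\Delta_tU(X^m_r,A_r)\,dr .
\end{align*}
Sum over $j$. The left-hand sides add up to $U(X^m_s,A_s)-U(h)$, since $\phi_0(x_t)=U(h)$ by predictability.

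Now let $m\to\infty$. Since $x$ is continuous on $[t,s]$, we have $X^m\to X$ uniformly. For $r\in[r_j,r_{j+1})$, the integrands in the first line are $\Delta_xU$ and $\Delta_{xx}U$ evaluated at $(X^m_{r_j}[x_r],A_{r_j})$. This history tends to $(X_r,A_r)$ whenever $\alpha$ is continuous at $r$, and so for all but countably many $r$. For each $\omega$, the integrands, $b$ and $\sigma$ are bounded uniformly in $m$ and $r$. Bounded convergence and (I) yield
\begin{equation}\label{eq:chain}
U(X_s,A_s)+\int_t^sf(X_r,A_r)\,dr=U(h)+\int_t^s\cL U(X_r,A_r;\alpha_r)\,dr+M_s .
\end{equation}
Both sides are right-continuous, so a.s.\ this holds for all $s\in[t,T]$.

\emph{Step 3: expectations.} As in \citet{saporito}, we use that $\cL U\ge0$ by \eqref{eq:hjb}. In case (a), take expectations in \eqref{eq:chain} at $s=T$. In case (b), take them at $\tau_i=T\wedge\inf\{s\ge t:|M_s|\ge i\}$, which a.s.\ equals $T$ for large $i$. Then let $i\to\infty$, using uniform integrability for $U$, dominated convergence for $f$, and monotone convergence for $\cL U$. In both cases,
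\[
J(Y_t,Z_t\otimes\alpha)=U(h)+\bE\int_t^T\cL U(X_r,A_r;\alpha_r)\,dr ,
\]
and both assertions follow.
\end{proof}

\begin{remark}[Predictability]\label{rmk:pred}
The value functional is predictable by its definition, as noted in \citet[Remark 2.3]{saporito}. A solution of \eqref{eq:hjb} need not be, and then verification can fail. Take $\cA=\bR$, $b=\sigma=g=0$ and $f(Y_t,Z_t)=z_t^2$. Then $U=(T-t)z_t^2$ solves \eqref{eq:hjb}, while $J(Y_t,Z_t\otimes0)=0$.
\end{remark}

\begin{remark}[Delayed Control]
The Lipschitz and growth conditions serve only to make \eqref{eq:sde} well posed and to keep $b$ and $\sigma$ bounded along each path. Both theorems therefore also hold for the dynamics \eqref{eq:delay} with $\cA=\bR$, where the drift is not bounded uniformly in the control.
\end{remark}

\section{Conclusions}

When the filtration splits at $u$, a trajectory after $u$ is described by an $\cF_u$-measurable sequence of real numbers. For measurable data and a measurable control constraint, this reduces the DPP of \citet{saporito} to an interchange of an infimum and an expectation. Dependence on the path of the control causes no extra work, because the state and the control are coded together. Some restriction on the filtration is unavoidable for the DPP. The Verification Theorem needs none, provided that the smooth solution is predictable and satisfies one of the two integrability conditions. We have not treated stopping times in the DPP, and it would be natural to extend the coding to them.

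\end{document}
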